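# THE LEAST LOGARITHMIC LOSS OF DENSELY TRUNCATED BOUNDED ORTHOGONAL SERIES IN NON-LINEAR SYSTEM IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper concerns orthonormal systems on an interval whose $k$th function is $O(k^\beta)$, truncated at points $N$ spaced $O(N^\gamma)$ apart, with $2\beta+\gamma<1$. On the periodic Hölder–Zygmund class of order $s>0$, the worst uniform error of every such expansion is infinitely often at least of order $N^{-s}(\log N)^{\min(s,1)}$. This order is exact. For $s<1$ it is attained by a new complete, uniformly bounded system, which outperforms the trigonometric one. The best worst-case rate of the corresponding identification algorithms for Hammerstein systems follows. It is derived for white input, non-zero white or coloured noise, a constant first function, and a deterministic number of terms $N$ with $N^{1+2\beta}=o(n)$, where $n$ is the number of measurements.

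**Key Words.** System identification, orthogonal series estimate, lower bound, bounded orthonormal system, Hammerstein system.

## 1. INTRODUCTION

In this paper, we determine how much an orthogonal series identification algorithm can gain from a better choice of a slowly growing orthonormal system. Greblicki and Hasiewicz [4] recover the non-linearity of memoryless and Hammerstein systems with any complete orthonormal system of polynomial growth. Their growth conditions control the variance and favour slow growth, while convergence of the expansion is left as a hypothesis. We show that growth of order $k^\beta$, $\beta<1/2$, forces a logarithmic loss in the worst-case bias, unless the number of terms is confined to a sparse set. For characteristics of smoothness $s$, the least possible loss is $(\log N)^{\min(s,1)}$. The trigonometric system, which loses $\log N$, is thus optimal in order for $s\ge1$. For $s<1$ it is not, and we construct a uniformly bounded system that is.

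Rates of identification for the classical systems can be found in [5], and the error of trigonometric sums on Hölder classes in [10]. The closest general result is the theorem of Olevskii [11], [12] that the Lebesgue functions of a uniformly bounded system grow at least logarithmically along a subsequence. It was developed by Bochkarev [1] and by Kwapień and Szarek [8]. These results do not determine the error on a smoothness class, because a large Lebesgue constant may be realized only by very rough functions. We know of no earlier determination of the least error over all bounded systems.

Two known ideas are used below. Kashin [6] related lower bounds for Lebesgue functions to inequalities of Gagliardo–Nirenberg type, and one half of our Lemma 1 is such an inequality. Mixing a tall function with many bounded ones through a Haar matrix is due to Olevskii [12] (see also [7], [9]). Our construction adds a choice of heights, auxiliary functions and ordering which removes the logarithm from the partial sums.

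## 2. BACKGROUND

We begin with the approximation problem, which involves neither dynamics nor noise. Let $\{\varphi_k;\ k=0,1,\dots\}$ be a real orthonormal system in $D=[0,1)$, and let

$$S_Nm=\sum_{k<N}\langle m,\varphi_k\rangle\varphi_k,\qquad K_N(u,v)=\sum_{k<N}\varphi_k(u)\varphi_k(v).$$

The growth condition, (2.8b) in [4], is

$$\sup_{u\in D}|\varphi_k(u)|\le d_1(k+1)^\beta,\qquad \beta\ge0. \tag{2.1}$$

The number of terms runs through an infinite set $\mathcal N$ of positive integers, whose consecutive elements $N<N'$ satisfy

$$N'-N\le d_2N^\gamma,\qquad\gamma\ge0. \tag{2.2}$$

A rule such as $N(n)=\lceil n^a\rceil$, $0<a<1$, takes all large integer values, so that $\gamma=0$.

For a continuous function $m$ of period 1 and $s>0$, the Hölder–Zygmund norm is

$$\|m\|_{(s)}=\|m\|_\infty+\sup_{h>0}h^{-s}\big\|\Delta_h^{\lfloor s\rfloor+1}m\big\|_\infty,$$

where $\Delta_hm(u)=m(u+h)-m(u)$. For $s<1$ this is the ordinary Hölder norm. The worst-case bias is

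$$b_N=\sup_{\|m\|_{(s)}\le1}\ \sup_{u\in D}|m(u)-S_Nm(u)|.$$

Throughout, $\kappa=\min(s,1)$.

### 2.1. Lower Bound

**Theorem 1**

Let $s>0$, and let (2.1) and (2.2) hold with $2\beta+\gamma<1$. Then

$$\limsup_{N\to\infty,\ N\in\mathcal N}\ \frac{N^s\,b_N}{(\log N)^\kappa}\ \ge\ c_s(1-2\beta-\gamma),$$

where $c_s>0$ depends only on $s$.

For the real trigonometric system, Jackson's theorem and Lebesgue's inequality [3] give

$$b_N\le C_sN^{-s}\log N,\qquad N\ge2. \tag{2.3}$$

The order in Theorem 1 is therefore exact for $s\ge1$.

### 2.2. An Optimal Bounded System

Let $r_i(u)=(-1)^{u_i}$, where $u_i$ is the $i$th binary digit of $u$. Let $V_j$ be the space of functions of the first $j$ digits, and let $W_j=r_{j+1}V_j$. Then $L^2(D)=V_0\oplus W_0\oplus W_1\oplus\cdots$. Put

$$a_j=\lfloor\log_2(j+1)\rfloor,\qquad F_j=r_{2^j+1}\,(V_{j+a_j}\ominus V_j).$$

Here $F_0=\{0\}$, and $F_j\subset W_{2^j}$ because $j+a_j\le2j\le2^j$. Let $G_j=W_j\ominus F_i$ if $j=2^i$ for some $i\ge1$, and $G_j=W_j$ otherwise. Then

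$$L^2(D)=V_0\oplus\bigoplus_{j\ge0}(G_j\oplus F_j). \tag{2.4}$$

Our system starts with $\varphi_0=1$ and continues in stages $j=0,1,\dots$. Stage $j$ is an orthonormal basis of $G_j\oplus F_j$, defined as follows.

Write $a=a_j$ and $R=2^a$, so that $(j+1)/2<R\le j+1$. Call the $R$ dyadic intervals $J$ of length $1/R$ *cells*. Let $\mathcal W$ consist of the $2^{j-a}$ products of subsets of $\{r_{a+1},\dots,r_j\}$, in the Paley order $1,\ r_{a+1},\ r_{a+2},\ r_{a+1}r_{a+2},\dots$. The functions

$$e_{J,w}=\sqrt R\,\mathbf 1_J\,w\,r_{j+1},\qquad w\in\mathcal W, \tag{2.5}$$

form an orthonormal basis of $W_j$.

If $j=2^i$ with $i\ge1$, then $a=i$, and $F_i$ is spanned by those $e_{J,w}$ for which $w$ is a non-empty product of some of $r_{i+1},\dots,r_{i+a_i}$. Let $\mathcal W'$ be $\mathcal W$ with these $w$ deleted. For other $j$, let $\mathcal W'=\mathcal W$. In both cases the $e_{J,w}$ with $w\in\mathcal W'$ form a basis of $G_j$.

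Label the $R$ products of subsets of $\{r_1,\dots,r_a\}$ by the cells, in any way, as $y_J$. Let $z_1,\dots,z_{R-1}$ be the products of non-empty subsets of $\{r_{j+1},\dots,r_{j+a}\}$. The functions

$$y_J\,w\,z_l\,r_{2^j+1},\qquad w\in\mathcal W,\quad 1\le l<R, \tag{2.6}$$

have modulus 1 and form an orthonormal basis of $F_j$.

Let $(H_{pl})$, $1\le p\le R$, $0\le l<R$, be the orthogonal matrix whose columns are the normalized discrete Haar vectors, with $H_{p0}=R^{-1/2}$. Outside column 0, the non-zero entries of each row have moduli $2^{-1/2},2^{-1},\dots,2^{-a/2}$, one of each. Define

$$\chi_{J,p}=\mathbf 1_J\,r_{j+1}+y_J\,r_{2^j+1}\sum_{l=1}^{R-1}H_{pl}z_l .$$

Then

$$|\chi_{J,p}|\le2+\sqrt2<4,\qquad\sum_{p=1}^R\chi_{J,p}=R\,\mathbf 1_J\,r_{j+1}. \tag{2.7}$$

Stage $j$ lists the functions $w\chi_{J,p}$, $w\in\mathcal W'$, cell by cell. Within a cell it makes $R$ *passes* $p=1,\dots,R$, and within a pass $w$ runs through $\mathcal W'$ in the Paley order. The stage ends with the functions (2.6) for which $w\notin\mathcal W'$, in any order.

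**Theorem 2**

The above system is orthonormal and complete, and $|\varphi_k|\le2+\sqrt2$ for all $k$. For every $0<s<1$,

$$b_N\le C_s\Big(\frac{\log N}{N}\Big)^s\qquad\text{for all }N\ge2.$$

The system does not depend on $s$, and the proof makes no use of the periodicity of $m$. Each pass enters a partial sum with weight $1/R$, which offsets the Lebesgue constant, of order at most $j+1$, of the one unfinished pass. The price is that resolution $2^{-j}$ takes about $j2^j$ terms.

## 3. THE SYSTEM

We consider the Hammerstein system of [4],

$$Y_n=\sum_{p=0}^\infty\lambda_p\,m(U_{n-p})+Z_n,\qquad Z_n=\sum_{p=0}^\infty\omega_p\,\xi_{n-p},$$

where $\sum|\lambda_p|<\infty$ and $\sum|\omega_p|<\infty$. The inputs $U_n$ are independent with a common density $f$ on $D$. The $\xi_n$ are independent and identically distributed, have zero mean and finite variance, and are independent of the input. We assume that $\operatorname{var}Z_0>0$, and that $c=\lambda_d\ne0$ for a known $d$. The memoryless system is the case in which $d=0$, $\lambda_0=1$ and all other $\lambda_p$ vanish.

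The dynamics and the noise are fixed. The pair $(m,f)$ ranges over the class $\mathcal P_s$ given by

$$\|m\|_{(s)}\le1,\qquad\|f\|_{(s)}\le2,\qquad f\ge\tfrac12,\qquad\int_Dmf=0.$$

The last condition is the centring assumed in [4]. It yields $E\{Y_{n+d}\mid U_n=u\}=cm(u)$.

## 4. IDENTIFICATION ALGORITHMS

With a deterministic number of terms $N=N(n)$, algorithm (4.3) of [4] is $\bar m(u)=\bar g(u)/\bar f(u)$, where

$$\bar g(u)=\frac1n\sum_{i=1}^nY_{i+d}K_N(u,U_i),\qquad\bar f(u)=\frac1n\sum_{i=1}^nK_N(u,U_i).$$

Since a ratio need not have moments, we measure its worst pointwise error by

$$\mathcal E_n=\sup_{(m,f)\in\mathcal P_s}\ \sup_{u\in D}\ E\min\{1,(\bar m(u)-cm(u))^2\},$$

counting the loss as 1 when $\bar f(u)=0$. Put

$$\rho_n=n^{-2s/(2s+1)}(\log n)^{2\kappa/(2s+1)}.$$

### 4.1. Lower Bound

**Theorem 3**

Let $s>0$, $\varphi_0=1$, $N(n)\to\infty$ and $N(n)^{1+2\beta}/n\to0$. Let the orthonormal system satisfy (2.1), and let the set of values of $N(n)$ satisfy (2.2), with $2\beta+\gamma<1$. Then, whether the noise is white or coloured,

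$$\limsup_{n\to\infty}\mathcal E_n/\rho_n>0.$$

The restriction $N(n)^{1+2\beta}/n\to0$ is implied by the convergence condition (2.10) of [4].

### 4.2. Attaining the Bound

**Theorem 4**

Use the system of Section 2.2 if $0<s<1$, and the real trigonometric system if $s\ge1$. Let $N(n)=\lceil(n\log^{2\kappa}n)^{1/(2s+1)}\rceil$. Then, whether the noise is white or coloured,

$$\mathcal E_n=O(\rho_n).$$

These algorithms satisfy the assumptions of Theorem 3 with $\beta=\gamma=0$. Hence $\rho_n$ is the best rate under those assumptions, for every pair $\beta,\gamma$ with $2\beta+\gamma<1$.

## 5. EXAMPLES

Let $0<s<1$. For the trigonometric system the order in (2.3) is exact for all $N$ [10]. The argument of Section 7.3 then shows that, whenever $N(n)\to\infty$ and $N(n)=o(n)$, the error $\mathcal E_n$ is at least of order $n^{-2s/(2s+1)}(\log n)^{2/(2s+1)}$. The system of Section 2.2 reduces this to $(\log n/n)^{2s/(2s+1)}$.

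The condition $2\beta+\gamma<1$ cannot be relaxed, as the known Haar–Walsh wavelet packets [2] show. Given $0\le\beta\le1/2$, take $\varphi_0=1$ followed by all the functions (2.5), now with $a=\lfloor2\beta j\rfloor$. List them level by level and cell by cell, and truncate only at the ends of cells. At level $j$ the functions are bounded by $2^{\beta j}$ and the gaps are at most $2\cdot2^{(1-2\beta)j}$. Thus (2.1) and (2.2) hold with $\gamma=1-2\beta$.

For such a truncation point with $2^j\le N<2^{j+1}$, the value $S_Nm(u)$ is the mean of $m$ over a dyadic interval containing $u$, of length $2^{-j}$ or $2^{-j-1}$. Therefore $b_N\le(2/N)^s$ and $K_N(u,u)\le2N$. By Lemma 2 below, $N(n)$ of order $n^{1/(2s+1)}$ gives $\mathcal E_n=O(n^{-2s/(2s+1)})$. The extreme cases are the Haar system and the Walsh system truncated at powers of two.

**Corollary**

Let $0<s<1$. Among orthonormal systems and truncation sets satisfying (2.1) and (2.2), the order $b_N=O(N^{-s})$, $N\in\mathcal N$, is attainable if and only if $2\beta+\gamma\ge1$. If $2\beta+\gamma<1$, then $O((\log N/N)^s)$ is attainable and $o((\log N/N)^s)$ is not.

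## 6. FINAL REMARKS

The order of the least loss is the same in the whole region $2\beta+\gamma<1$. Within it, unbounded functions or sparser truncation give no better order than a suitable bounded system truncated anywhere. The rate $\rho_n$ does not depend on the dynamics or on the colour of the noise.

The lower bounds concern the worst characteristic and the worst point, and they hold along a subsequence. For $b_N$ the subsequence is unavoidable, as the Walsh system at $N=2^j$ shows. Data-driven truncation is not covered. Neither are two examples of [4]: the Legendre system, which has $\beta=1/2$, and the Hermite system, whose domain is unbounded.

At $s=1$ our class is the Zygmund class, which is larger than the Lipschitz class. We have not determined the exact order for the latter.

## 7. APPENDIX

### 7.1. Proof of Theorem 1

We need an inequality for functions which are not assumed orthogonal.

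**Lemma 1**

Let $\nu$ be a finite positive measure on a finite set $X$. Let $\psi_k$, $k\in I$, be real functions on $X$, where the finite set $I$ is partitioned into groups $I_1,\dots,I_q$. Put

$$w_i(x)=\sum_{k\in I_i}\psi_k^2(x),\qquad\Psi_i(x,y)=\sum_{k\in I_1\cup\dots\cup I_i}\psi_k(x)\psi_k(y),\qquad A=\sum_{k\in I}\int\psi_k^2\,d\nu.$$

Suppose that $A>0$, and that $w_i(x)\le B$ and $\int|\Psi_i(x,y)|\,d\nu(y)\le L$ for all $i$ and $x$. Then

$$\frac A{|I|}\,\log\frac{A}{4B\,\nu(X)}\le16L.$$

*Proof.* For $1\le i\le q$ and $0\le\theta\le1$, let

$$t_x(i,\theta)=w_1(x)+\dots+w_{i-1}(x)+\theta w_i(x).$$

Fix $x,y$, and put $t(i,\theta)=t_x(i,\theta)+t_y(i,\theta)$ and $t^*=t(q,1)$. With $\Psi_0=0$, define $g$ on $[0,t^*]$ by

$$g(t(i,\theta))=(1-\theta)\Psi_{i-1}(x,y)+\theta\Psi_i(x,y).$$

Extend $g$ by 0 to the left and by $\Psi_q(x,y)$ to the right. Since $|\Psi_i(x,y)-\Psi_{i-1}(x,y)|\le(w_i(x)+w_i(y))/2$, the function $g$ is well defined and Lipschitz with constant $1/2$. For $\tau>0$ let

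$$Q_\tau(x,y)=\iint g'(t)g'(t')e^{-\tau|t-t'|}\,dt\,dt'.$$

With $\tau_0=\nu(X)/A$, we estimate from both sides the quantity

$$Q=\int_{\tau_0}^\infty\iint Q_\tau(x,y)\,d\nu(x)\,d\nu(y)\,\frac{d\tau}\tau.$$

*Estimate from below.* Both $t_x$ and $t_y$ are non-decreasing in the lexicographic order of $(i,\theta)$. Hence $|t(i,\theta)-t(i',\theta')|$ is the sum of the corresponding distances for $t_x$ and $t_y$, and the exponential factorizes. Denoting by $i_k$ the group containing $k$, we get

$$\iint Q_\tau\,d\nu\,d\nu=\sum_{k,l\in I}\int_0^1\!\!\int_0^1\Big(\int\psi_k(x)\psi_l(x)e^{-\tau|t_x(i_k,\theta)-t_x(i_l,\theta')|}\,d\nu(x)\Big)^2d\theta\,d\theta'.$$

Keep only the terms with $k=l$, in which the distance is at most $B$. By the Cauchy–Schwarz inequality they sum to at least $e^{-2\tau B}A^2/|I|$. For $z>0$ we have $\int_z^\infty e^{-t}\,dt/t\ge-\log z-\gamma_E$, where Euler's constant $\gamma_E$ is less than $\log2$. Thus

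$$Q\ge\frac{A^2}{|I|}\log\frac1{4\tau_0B}. \tag{A.1}$$

*Estimate from above.* Writing increments of $g$ as integrals of $g'$ and using Fubini's theorem gives

$$Q_\tau=\tau^2\iint_{t'<t}(g(t)-g(t'))^2e^{-\tau(t-t')}\,dt'\,dt.$$

Therefore

$$\int_{\tau_0}^\infty Q_\tau\frac{d\tau}\tau=\iint_{t'<t}\frac{(g(t)-g(t'))^2}{(t-t')^2}\,h(\tau_0|t-t'|)\,dt'\,dt,$$

where $h(z)=(1+z)e^{-z}$ decreases from 1 and has integral 2 over $(0,\infty)$.

The integrand is symmetric, so the integral is at most that over the set $\{|g(t')|\le|g(t)|\}$. For fixed $t$, the integral in $t'$ over this set is at most

$$\int_{-\infty}^\infty\min\Big\{\frac14,\frac{4g^2(t)}{z^2}\Big\}\,dz=4|g(t)|.$$

If $t>t^*$, only $t'<t^*$ contributes, so this bound gains the factor $h(\tau_0(t-t^*))$. Consequently

$$\int_{\tau_0}^\infty Q_\tau\frac{d\tau}\tau\le4\int_0^{t^*}|g(t)|\,dt+\frac8{\tau_0}|\Psi_q(x,y)|.$$

Moreover,

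$$\int_0^{t^*}|g|\le\sum_i\big(w_i(x)+w_i(y)\big)\frac{|\Psi_{i-1}(x,y)|+|\Psi_i(x,y)|}2.$$

By the symmetry of $\Psi_i$, the integral of the last sum over $X\times X$ is at most $2LA$. Hence $Q\le8LA+8L\nu(X)/\tau_0=16LA$. Comparison with (A.1) proves the lemma. □

We turn to the theorem. Put $\delta=1-2\beta-\gamma$, and suppose that for some $\varepsilon>0$

$$b_N\le\varepsilon N^{-s}(\log N)^\kappa\quad\text{for all large }N\in\mathcal N. \tag{A.2}$$

It suffices to show that $\varepsilon\ge c_s\delta$. In this subsection, $C$ and $c_1$ are positive constants depending only on $s$, which may change from line to line.

*Test functions.* Fix an infinitely differentiable $\eta$ supported in $(0,1)$ with $\int\eta^2=1$, so that $\int|\eta|\le1$. Let $\eta_{ji}(u)=\eta(2^ju-i)$, $0\le i<2^j$, extended periodically. For finitely many non-zero coefficients with $|\theta_{ji}|\le1$,

$$m_\theta=\sum_{j,i}\theta_{ji}2^{-js}\eta_{ji}\quad\text{satisfies}\quad\|m_\theta\|_{(s)}\le C. \tag{A.3}$$

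Indeed, the supports at one level are disjoint. Level $j$ thus contributes at most $C2^{-js}$ to $|m_\theta|$, and at most $C2^{-js}\min\{1,(2^jh)^{\lfloor s\rfloor+1}\}$ to the difference with step $h$. These bounds sum to at most $C$ and $Ch^s$, respectively.

Let $M_t$ be the least element of $\mathcal N$ not below $2^t$. Since $\gamma<1$, we have $M_t<2^{t+1}$ for large $t$. Put

$$\sigma_{jt}=\sum_{M_t\le k<M_{t+1}}\ \sum_i\langle\varphi_k,\eta_{ji}\rangle^2.$$

Take a large integer $T$ and $\ell=\lceil\log_2T\rceil$. We shall sum $\sigma_{jt}$ in two ways over the pairs

$$T\le j<2T,\qquad j-2\le t\le j+\ell. \tag{A.4}$$

All truncation points used below satisfy $\log N\le3T$.

*Summation for fixed $j$.* We have $\sum_i\|\eta_{ji}\|_2^2=1$. By Bessel's inequality, $\sum_i\langle\varphi_k,\eta_{ji}\rangle^2\le2^{-j}$ for each $k$. The indices $k<M_{j-2}$ therefore contribute at most $1/2$ in total. For $N=M_{j+\ell+1}$, (A.2) and (A.3) give

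$$1-\sum_{k<N}\sum_i\langle\varphi_k,\eta_{ji}\rangle^2=\sum_i\langle\eta_{ji},\eta_{ji}-S_N\eta_{ji}\rangle\le C2^{js}b_N\le C\varepsilon2^{-\ell s}T^\kappa\le C\varepsilon.$$

Hence

$$\sum_{t=j-2}^{j+\ell}\sigma_{jt}\ge\frac12-C\varepsilon. \tag{A.5}$$

*Summation for fixed $t$.* Let $j$ range over the values allowed by (A.4), and put $\sigma_t=\sum_j\sigma_{jt}$. We apply Lemma 1 to the set $X$ of corresponding pairs $(j,i)$, with

$$\nu(\{(j,i)\})=2^{-j}2^{(t-j)s},\qquad\psi_k(j,i)=2^j\langle\varphi_k,\eta_{ji}\rangle.$$

The index set is $I=\{k:M_t\le k<M_{t+1}\}$, cut into consecutive groups at the points of $\mathcal N$. Then $|I|\le2^{t+2}$ and $\nu(X)\le CT^s$. Since $|\psi_k|\le\sup|\varphi_k|$, conditions (2.1) and (2.2) allow $B=4d_1^2d_2\,2^{(1-\delta)t}$. Since $-2\le t-j\le\ell$,

$$A=2^t\sum_j2^{(t-j)(s-1)}\sigma_{jt}\ge c_12^tT^{\kappa-1}\sigma_t.$$

Let $\Psi$ be the kernel of Lemma 1 formed by the indices $M_t\le k<N$, where $N\in\mathcal N$ and $N\le M_{t+1}$. For $x=(j,i)$ and any signs $\theta_y$, $y\in X$,

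$$\int\Psi(x,y)\theta_y\,d\nu(y)=2^{ts}\,2^j\big\langle\eta_{ji},(S_N-S_{M_t})m_\theta\big\rangle\le C2^{ts}(b_N+b_{M_t}).$$

We may thus take $L=C\varepsilon T^\kappa$.

If $\sigma_t\ge1/T$, then $A/(4B\nu(X))$ is at least $2^{\delta t}T^{\kappa-2-s}$ times a positive constant independent of $t$ and $T$. As $t\ge T-2$, its logarithm exceeds $\delta T/2$ for large $T$. Lemma 1 then gives $T^{\kappa-1}\sigma_t\,\delta T\le C\varepsilon T^\kappa$. In every case, therefore,

$$\sigma_t\le C\varepsilon/\delta+1/T. \tag{A.6}$$

There are $T$ values of $j$ and at most $2T$ values of $t$ in (A.4). From (A.5) and (A.6),

$$\tfrac12-C\varepsilon\le2C\varepsilon/\delta+2/T.$$

Letting $T\to\infty$ and using $\delta\le1$, we obtain $\varepsilon\ge c_s\delta$. □

### 7.2. Proof of Theorem 2

For fixed $J$ and $w\in\mathcal W'$, the functions $w\chi_{J,p}$ arise by applying the orthogonal matrix $H$ to $e_{J,w}$ and the $R-1$ functions (2.6). Stage $j$ is therefore an orthonormal basis of $G_j\oplus F_j$. Completeness follows from (2.4), and boundedness from (2.7).

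Let $|m(u)-m(v)|\le|u-v|^s$ on $D$, and let $P_j$ be the orthogonal projection on $V_j$. It averages over dyadic intervals, so

$$\|m-P_jm\|_\infty\le2^{-js},\qquad\|(P_{j+1}-P_j)m\|_\infty\le2^{-js}.$$

The projection on $F_i$ is $g\mapsto r(P_{i+a_i}-P_i)(rg)$ with $r=r_{2^i+1}$, and has norm at most 2 in $L^\infty$. Since $F_i\subset W_{2^i}$, the projections of $m$ on $F_i$ and $G_j$ satisfy

$$\|m_{F_i}\|_\infty\le2\cdot2^{-s2^i},\qquad\|m_{G_j}\|_\infty\le3\cdot2^{-js}. \tag{A.7}$$

Let $\varphi_{N-1}$ belong to stage $j$, and let $\Pi$ be the projection on the span of the functions of that stage with indices below $N$. The functions preceding stage $j$ span $V_j$ together with those $F_i$ for which $i<j\le2^i$. Hence

$$S_Nm=P_jm+\sum_{i:\ i<j\le2^i}m_{F_i}+\Pi m_{F_j}+\Pi m_{G_j}. \tag{A.8}$$

By (A.7), the sum over $i$ is bounded by $2\sum_{l\ge j}2^{-ls}\le C_s2^{-js}$. Stage $j$ has at most $R2^j$ functions, so the Cauchy–Schwarz and Bessel inequalities give

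$$|\Pi m_{F_j}|\le4\sqrt{R2^j}\,\|m_{F_j}\|_2\le8\sqrt{(j+1)2^j}\;2^{-s2^j}\le C_s2^{-js}.$$

It remains to bound $\Pi m_{G_j}$. Put $\mu=\|m_{G_j}\|_\infty$. Let $q_J$ be the extension, with period $1/R$, of the restriction of $r_{j+1}m_{G_j}$ to $J$. Then $|q_J|\le\mu$, the function $q_J$ lies in the span of $\mathcal W'$, and

$$\langle m_{G_j},w\chi_{J,p}\rangle=\int_Jm_{G_j}\,r_{j+1}\,w=\frac1R\langle q_J,w\rangle.$$

A completed pass thus contributes $q_J\chi_{J,p}/R$. We split $\Pi m_{G_j}$ into three parts.

*Completed cells.* By (2.7), such a cell contributes $m_{G_j}\mathbf 1_J$. The cells are disjoint, so their total is bounded by $\mu$.

*Completed passes of the current cell.* There are at most $R$ of them, each bounded by $4\mu/R$. Their total is bounded by $4\mu$.

*The unfinished pass.* It contributes $\chi_{J,p}/R$ times a partial sum of the expansion of $q_J$ in $\mathcal W$, because the deleted coefficients vanish. By the binary expansion of its length, an initial segment of $\mathcal W$ is a disjoint union of at most $j+1$ blocks. Each block consists of a fixed $w_0$ multiplied by all products of subsets of $\{r_{a+1},\dots,r_{a+b}\}$, for some $b$. The projection on a block is a conditional expectation preceded and followed by multiplication by $w_0$, so it has norm 1 in $L^\infty$. The contribution is therefore bounded by $4(j+1)\mu/R\le8\mu$.

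The functions at the end of the stage are orthogonal to $m_{G_j}$. Thus $|\Pi m_{G_j}|\le13\mu$, and (A.7)–(A.8) give $\|m-S_Nm\|_\infty\le C_s2^{-js}$. Finally,

$$2^j\le N\le1+\sum_{i\le j}(i+1)2^i\le(j+1)2^{j+1},$$

whence $2^{-j}\le2(1+\log_2N)/N$. □

### 7.3. Proof of Theorem 3

From now on, constants may depend also on the dynamics and the noise. Put $v_n=n^{-1}\sup_uK_N(u,u)$. Since $\int K_N(u,u)\,du=N$, we have $v_n\ge N/n$.

**Lemma 2**

We have $\mathcal E_n\le C(b_N^2+v_n)$. If $\varphi_0=1$, $N(n)\ge2$ and $v_n\to0$, then also $\mathcal E_n\ge c_1(\min\{1,b_N^2\}+v_n)$ for large $n$.

*Proof.* The centring gives $E\bar g=cS_N(mf)$, and clearly $E\bar f=S_Nf$. Since $f\le2$, we have $EK_N^2(u,U_0)\le2nv_n$.

For fixed $p$, two of the variables $m(U_{i+d-p})K_N(u,U_i)$ are independent unless their indices differ by $0$ or $\pm(d-p)$. Their average thus has variance at most $6v_n$. The noise part of $\bar g(u)$ has second moment at most $2v_n\sum_{i=-\infty}^\infty|\operatorname{cov}(Z_0,Z_i)|$, and this series converges. Summing over $p$ by Minkowski's inequality, we get

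$$\operatorname{var}\bar g(u)+\operatorname{var}\bar f(u)\le Cv_n. \tag{A.9}$$

*Upper bound.* If $\bar f(u)\ge1/4$, then

$$|\bar m(u)-cm(u)|\le4|\bar g(u)-cm(u)f(u)|+4|c|\,|\bar f(u)-f(u)|.$$

Otherwise the loss is at most $1\le16(\bar f(u)-f(u))^2$. We also use the standard inequality $\|mf\|_{(s)}\le C\|m\|_{(s)}\|f\|_{(s)}$. It follows from the description of the class by best trigonometric approximation of order $N^{-s}$ [3, Ch. 7], on multiplying the approximants. Both biases are therefore $O(b_N)$, and (A.9) gives the upper bound.

*Lower bound by $v_n$.* Take $f=1$. Since $\varphi_0=1$, we have $E\bar f=1$. By (A.9),

$$P\{\tfrac12\le\bar f(u)\le\tfrac32\}\to1\quad\text{uniformly in }u. \tag{A.10}$$

Take $m=0$, and choose $u$ with $V:=K_N(u,u)-1\ge nv_n/4$. The variables $\zeta_i=K_N(u,U_i)-1$ are independent, with mean zero and variance $V$. The Cauchy–Schwarz inequality gives $\zeta_i^2\le Vnv_n$, so $E\zeta_i^4\le V^2nv_n$.

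Choose $z>0$ such that $\pi_0=P\{z\le|Z_0|\le1/z\}>0$, and let $\Gamma$ be the set of $i\in\{1,\dots,n\}$ with $z\le|Z_{i+d}|\le1/z$. Since $E|\Gamma|=\pi_0n$ and $|\Gamma|\le n$, the event $|\Gamma|\ge\pi_0n/2$ has probability at least $\pi_0/2$.

On this event, condition on the noise and on the $U_i$ with $i\notin\Gamma$. Then $n\bar g(u)=\Xi+x_0$, where $x_0$ is fixed and $\Xi=\sum_{i\in\Gamma}Z_{i+d}\zeta_i$. Conditionally, $\Xi$ has mean zero and

$$E\Xi^2\ge c_1nV,\qquad E\Xi^4\le3(E\Xi^2)^2+z^{-4}n^2V^2v_n\le C(E\Xi^2)^2.$$

It follows that $E(\Xi+x_0)^4\le C\{E(\Xi+x_0)^2\}^2$, with $C$ independent of $x_0$. By the Paley–Zygmund inequality, $(\Xi+x_0)^2\ge E\Xi^2/2$ with conditional probability bounded away from zero. Thus $\bar g^2(u)\ge c_1v_n$ with probability bounded away from zero. Together with (A.10), this yields $\mathcal E_n\ge c_1v_n$.

*Lower bound by the bias.* It remains to treat the case $b_N^2\ge C_1v_n$, with $C_1$ a large constant. Choose $m_0$ and $u$ with $\|m_0\|_{(s)}\le1$ and $|S_Nm_0(u)-m_0(u)|\ge b_N/2$. Put $m=(m_0-\int m_0)/2$, so that $(m,1)\in\mathcal P_s$.

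The variable $\bar g(u)-cm(u)\bar f(u)$ has mean of modulus at least $|c|b_N/4$ and variance at most $Cv_n$. For $C_1$ large, Chebyshev's inequality shows that its modulus exceeds $|c|b_N/8$ with probability at least $1/2$. Dividing by $\bar f(u)$ and using (A.10), we get $\mathcal E_n\ge c_1\min\{1,b_N^2\}$. □

Under the assumptions of Theorem 3, $v_n\le d_1^2N^{1+2\beta}/n\to0$. Apply Theorem 1 to the set of values of $N(n)$. By Lemma 2, there is $c_2>0$ such that, for infinitely many $n$,

$$\mathcal E_n\ge c_2\big(N^{-2s}(\log N)^{2\kappa}+N/n\big).$$

If $N\le n^{1/(4s+2)}$, the first term in the bracket exceeds $\rho_n$ for large $n$. Otherwise $\log N\ge(\log n)/(4s+2)$, and the bracket is at least the weighted geometric mean

$$\big(N^{-2s}(\log N)^{2\kappa}\big)^{1/(2s+1)}(N/n)^{2s/(2s+1)}\ge c_1\rho_n.$$

This proves the theorem. □

### 7.4. Proof of Theorem 4

Both systems are uniformly bounded, so $v_n\le CN/n$. By Theorem 2 and (2.3), $b_N\le CN^{-s}(\log N)^\kappa$. For the stated $N(n)$, both $b_N^2$ and $v_n$ are $O(\rho_n)$, and Lemma 2 completes the proof. □

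## 8. REFERENCES

1. Bochkarev S. V.: Logarithmic growth of arithmetic means of Lebesgue functions of bounded orthonormal systems, Dokl. Akad. Nauk SSSR, vol. 223, 1975, pp. 16-19
2. Coifman R. R., Meyer Y., Wickerhauser M. V.: Size properties of wavelet packets, in: Wavelets and their applications, Jones and Bartlett, Boston, 1992, pp. 453-470
3. DeVore R. A., Lorentz G. G.: Constructive approximation, Springer, Berlin, 1993
4. Greblicki W., Hasiewicz Z.: Non-linear system identification under small a priori knowledge, Proc. 5th Int. Symp. on Methods and Models in Automation and Robotics - MMAR'98, Międzyzdroje, 1998
5. Greblicki W., Pawlak M.: Nonparametric system identification, Cambridge University Press, Cambridge, 2008
6. Kashin B. S.: Remarks on estimating the Lebesgue functions of an orthonormal system, Math. USSR-Sb., vol. 35, 1979, pp. 57-62
7. Kazarian K. S.: A uniformly bounded complete Euclidean system, arXiv:1901.01440, 2019
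8. Kwapień S., Szarek S. J.: An estimation of the Lebesgue functions of biorthogonal systems with an application to the non-existence of some bases in $C$ and $L^1$, Studia Math., vol. 66, 1979, pp. 185-200
9. Nielsen M.: An example of an almost greedy uniformly bounded orthonormal basis for $L_p([0,1])$, arXiv:math/0611890, 2006
10. Nikol'skii S. M.: Approximation of periodic functions by trigonometric polynomials, Trudy Mat. Inst. Steklov., vol. 15, 1945
11. Olevskii A. M.: The order of growth of the Lebesgue functions of bounded orthonormal systems, Dokl. Akad. Nauk SSSR, vol. 176, 1967, pp. 1247-1250
12. Olevskii A. M.: Fourier series with respect to general orthogonal systems, Springer, Berlin, 1975
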